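# Linear-Quadratic Mean Field Games with Common Noise: The Open-Loop Nash Gap on Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cong, Shi and Wang constructed decentralized strategies for linear-quadratic mean field games with multiplicative individual and common noise, and proved that they are $O(N^{-1/2})$-Nash on a fixed horizon $T$. We determine how far this result extends as $T$ grows. We consider open-loop deviations, constant coefficients and positive definite running weights, under closed-loop stability and generic nondegeneracy conditions. Let $\alpha$ and $\bar\alpha>0$ be the mean-square growth rates of an uncontrolled agent and of the uncontrolled mean field. For large $N$ and $T$, and up to an additive $O(1/N)$, the worst Nash gap over data of unit norm has the exact order
$$N^{-2}e^{\bar\alpha\min\{T,T_N\}},\qquad T_N=\frac{\log N}{\max\{\bar\alpha/2,\ \alpha/3\}}.$$
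Hence the gap vanishes uniformly in $T$ if and only if $2\alpha>3\bar\alpha$, and the rate $N^{-1/2}$ is uniform if and only if $\alpha\ge2\bar\alpha$. For $\alpha>0$, under rank conditions on the diffusion coefficients, we also prove a folk theorem. Costs incurred before the last $(3/\alpha)\log N$ units of time enter the Nash gap of any profile with at most an exponentially decaying weight. On the infinite horizon, for large $N$, every profile of finite cost is an exact Nash equilibrium.

**Keywords:** Mean field games, common noise, multiplicative noise, $\epsilon$-Nash equilibrium, lower bound, folk theorem

## 1 Introduction

*Mean field games* (MFGs), introduced by Lasry and Lions [12] and by Huang, Malhamé and Caines [8], replace a large game by the problem of one agent facing an aggregate that it cannot influence. The usual justification is an $\epsilon$-Nash theorem, which says that the limiting strategies leave little to gain in the $N$-agent game. On a fixed horizon there are also general converse results [11].

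In the *linear-quadratic* (LQ) setting, the direct approach [10] derives the limiting strategies from the $N$-agent optimality system. Cong, Shi and Wang [4] apply it to a model in which the state, the control and the state average enter the drift and both diffusion terms. The adjoint variables that measure one agent's effect on the others vanish in their limit, so two Riccati equations suffice. They prove an $O(N^{-1/2})$-Nash property with a constant depending on $T$, and state an infinite-horizon analogue. For a related model without state-dependent noise, Huang and Yang [9] obtained the rate $O(1/N)$ against feedback deviations on a fixed horizon.

Two groups of results concern long horizons. The first gives long-time estimates under displacement monotonicity ([3], [13], [14]). In [13] and [14] the state equations are not coupled.

The second group consists of counterexamples. Yardim, Goldman and He [15] construct finite-state games in which $N$ must be exponential in the horizon, because the empirical distribution drifts away from its limit. Folk theorems based on punishment appear in [2] and [6], and open-loop equilibria with a cooperative limit appear in [14] for a $\liminf$ ergodic cost. Deterministic infinite-horizon LQ games can also have many open-loop equilibria [7].

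In this paper we study the model of [4] in a favorable case, where the state average stays within $O(N^{-1/2})$ of its limit on every horizon. Two other effects then compete. Roughly, a unit deviation moves the average after time $\tau$ by $e^{\bar\alpha\tau/2}/N$, in a way that the deviating agent can exploit. It also displaces the other agents by independent amounts of size $e^{\alpha\tau/2}/N$. This adds noise of size $e^{\alpha\tau/2}/N^{3/2}$ to the average, which the agent cannot cancel and must pay for. The fact that multiplicative noise can defeat stabilization is classical [1]. Here it deters deviations.

Our contributions, all for open-loop deviations and constant coefficients, are the following.

- Under the assumptions of Section 2, with $\bar\alpha>0$ and a generic rank condition, we bound the Nash gap of the strategies of [4] above and below, jointly in $N$ and $T$. The bounds match up to constants and an additive $O(1/N)$ (Theorem 3.1). For $1/3\le\bar\alpha/\alpha\le2/3$, the horizon-uniform gap has the exact order $N^{-(2-3\bar\alpha/\alpha)}$. Thus more individual noise can improve the rate. We know of no earlier law of this kind.
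- For $\alpha>0$ and diffusion coefficients of full rank, we show that the $\epsilon$-Nash property essentially constrains only the last $(3/\alpha)\log N$ units of play (Theorem 3.2). For stabilizable agents with $B\neq0$ and $2\alpha\ge3\bar\alpha$, this length is sharp up to an additive constant.
- For $\alpha>0$, large $N$ and similar rank conditions, every finite-cost profile is a strict Nash equilibrium on the infinite horizon (Theorem 3.3). No monitoring or punishment is used. This applies to the matrices of the numerical example in [4] for every $N\ge3$.

Section 2 states the problem. Section 3 treats the finite horizon and then the infinite horizon. Section 4 gives examples, and Section 5 concludes.

We write $|z|_Q^2=z^\top Qz$. For processes on $[0,T]$,
$$\langle y,z\rangle=\mathbb E\int_0^Ty^\top z\,dt,\qquad \|y\|^2=\langle y,y\rangle,\qquad \|y\|_*^2=\|y\|^2+\sup_{t\le T}\mathbb E|y(t)|^2.$$
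The symbol $[A_1,C_1,C_2]$ denotes the system $dy=A_1y\,dt+C_1y\,dW_i+C_2y\,dW_0$, and $[A_1,C_2]$ means $[A_1,0,C_2]$. "Stable" means mean-square exponentially stable. Positive constants $c$ may change from line to line. Neither they nor the threshold in "$N$ large" depend on $N$, $T$, the data or the controls.

## 2 Problem formulation

For $1\le i\le N$, agent $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^m$, with
$$\begin{aligned}dx_i={}&[Ax_i+Bu_i+Gx^{(N)}+f]\,dt+[Cx_i+Du_i+Fx^{(N)}+\sigma]\,dW_i\\&+[C_0x_i+D_0u_i+F_0x^{(N)}+\sigma_0]\,dW_0,\qquad x_i(0)=\xi_i.\end{aligned}\tag{2.1}$$
Here $x^{(N)}=\frac1N\sum_jx_j$, all matrices are constant, and $W_0,\dots,W_N$ are independent scalar Brownian motions. The $\xi_i$ are i.i.d. and independent of them. Controls are square integrable and adapted to the filtration $\mathcal F_t$ generated by all the $\xi_j$ and $W_j$. The cost is
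$$J_i(u)=\mathbb E\Big\{\int_0^T\big(|r_i|_Q^2+|u_i|_R^2\big)dt+|r_{i,T}|_H^2\Big\},\tag{2.2}$$
where $r_i=x_i-\Gamma x^{(N)}-\eta$ and $r_{i,T}=x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0$.

Let $\mathcal F_t^0$ be generated by $W_0$, and let $\mathbb E_0=\mathbb E[\,\cdot\,|\mathcal F_t^0]$. As in [4], the processes $f,\sigma,\sigma_0,\eta$ are $\mathcal F^0$-adapted and $\eta_0$ is $\mathcal F^0_T$-measurable. We call $d=(\xi,f,\sigma,\sigma_0,\eta,\eta_0)$ the *data*, and put
$$|d|^2=\mathbb E|\xi_1|^2+\|f\|^2+\|\sigma\|^2+\|\sigma_0\|^2+\|\eta\|^2+\mathbb E|\eta_0|^2.$$

**Definition 2.1.** The *Nash gap* of agent $i$ at a profile $u$ is
$$\epsilon_i(u)=J_i(u)-\inf_vJ_i(u_i+v,u_{-i}).$$
The control processes $u_{-i}$ are held fixed, as in the proofs of [4, Theorems 3.1 and 3.2].

We recall the strategies of [4]. Let $\bar x_i$ solve (2.1) with control $\bar u_i$ and with $\bar x=\mathbb E_0\bar x_i$ in place of $x^{(N)}$. Define $\bar r_i$ and $\bar r_{i,T}$ in the same way. The *limiting system* consists of this equation and
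$$\begin{cases}d\bar p_i=-[A^\top\bar p_i+C^\top\bar q_i+C_0^\top\bar q_i^0+Q\bar r_i]\,dt+\bar q_i\,dW_i+\bar q_i^0\,dW_0,\quad \bar p_i(T)=H\bar r_{i,T},\\ R\bar u_i+B^\top\bar p_i+D^\top\bar q_i+D_0^\top\bar q_i^0=0.\end{cases}\tag{2.3}$$
Its solutions are adapted to the filtration $\mathcal H_t^i$ generated by $\xi_i,W_i,W_0$.

Put $\bar A=A+G$ and $\bar C=C_0+F_0$, and define
$$\begin{gathered}\Upsilon=R+D^\top PD+D_0^\top PD_0,\qquad\bar\Upsilon=R+D^\top PD+D_0^\top\Pi D_0,\\ \Lambda=-\Upsilon^{-1}(B^\top P+D^\top PC+D_0^\top PC_0),\\ \bar\Lambda=-\bar\Upsilon^{-1}(B^\top\Pi+D^\top P(C+F)+D_0^\top\Pi\bar C),\\ \check\Lambda^\top=-(\Pi B+C^\top PD+C_0^\top\Pi D_0)\bar\Upsilon^{-1}.\end{gathered}$$
The two Riccati equations are
$$\begin{cases}\dot P+PA+A^\top P+C^\top PC+C_0^\top PC_0+Q=\Lambda^\top\Upsilon\Lambda,\\ \dot\Pi+\Pi\bar A+A^\top\Pi+C^\top P(C+F)+C_0^\top\Pi\bar C+Q(I-\Gamma)=\check\Lambda^\top\bar\Upsilon\bar\Lambda,\end{cases}\tag{2.4}$$
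with $P(T)=H$ and $\Pi(T)=H(I-\Gamma_0)$. Let $(\varphi,\psi)$ solve the *backward stochastic differential equation* (BSDE)
$$\begin{aligned}d\varphi=-\big[&(A+B\check\Lambda)^\top\varphi+(C_0+D_0\check\Lambda)^\top(\psi+\Pi\sigma_0)\\&+(C+D\check\Lambda)^\top P\sigma+\Pi f-Q\eta\big]dt+\psi\,dW_0,\qquad\varphi(T)=-H\eta_0.\end{aligned}\tag{2.5}$$
The decentralized strategies, with resulting states $\hat x_i$, are
$$\hat u_i=\Lambda(\hat x_i-\bar x)+\bar u,\qquad \bar u=\bar\Lambda\bar x-\bar\Upsilon^{-1}\big(B^\top\varphi+D_0^\top\psi+D^\top P\sigma+D_0^\top\Pi\sigma_0\big).\tag{2.6}$$

Our assumptions involve three linear operators on matrices:
$$\begin{aligned}\mathcal LX&=A^\top X+XA+C^\top XC+C_0^\top XC_0,\\ \bar{\mathcal L}X&=\bar A^\top X+X\bar A+\bar C^\top X\bar C,\\ \mathcal MX&=A^\top X+X\bar A+C_0^\top X\bar C.\end{aligned}$$

**(A1)** $Q>0$, $R>0$ and $H\ge0$.

**(A2)** Equations (2.4) are solvable on every horizon with $\bar\Upsilon$ invertible, and their solutions converge as $T-t\to\infty$. At the limit, $\bar\Upsilon$ is invertible and the following four systems are stable:
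$$\begin{gathered}{}[A+B\Lambda,\,C+D\Lambda,\,C_0+D_0\Lambda],\qquad[\bar A+B\bar\Lambda,\,\bar C+D_0\bar\Lambda],\\ [A+B\check\Lambda,\,C_0+D_0\check\Lambda],\qquad[\bar A+B\Lambda,\,\bar C+D_0\Lambda].\end{gathered}\tag{2.7}$$

**(A3)** There are $V,\bar V>0$ and real $\alpha,\bar\alpha$ with $\mathcal LV=\alpha V$ and $\bar{\mathcal L}\bar V=\bar\alpha\bar V$.

**(A4)** Let $\mathcal A=\operatorname{diag}(\bar A,A)$, $\mathcal C=\operatorname{diag}(\bar C,C_0)$ and $\Xi=(I-\Gamma,\ I)$. Let $\Psi$ be the fundamental matrix of $[\mathcal A,\mathcal C]$. Then
$$\mathcal O:=\mathbb E\int_0^1\Psi^\top\Xi^\top\Xi\Psi\,dt>0.$$

**(A5)** $\bar\alpha$ is not an eigenvalue of $\mathcal M$.

**Remark 2.1.** The first three conditions in (2.7) say that the limit is a stabilizing solution of the algebraic Riccati equations. The fourth says that the error $\hat x^{(N)}-\bar x$ is not amplified. If an algebraic solution has these four properties, then (A2) holds with $H=P$ and $\Gamma_0=I-P^{-1}\Pi$, and the gains are constant.

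**Remark 2.2.** Assumptions (A3)–(A5) hold for almost every choice of coefficients.

- By Perron–Frobenius theory for the semidefinite cone (see [5]), $\mathcal L$ has a nonzero eigenmatrix $V\ge0$. If $Vz=0$, then $z^\top(\mathcal LV)z=0$ gives $VCz=VC_0z=0$, and $(\mathcal LV)z=0$ gives $VAz=0$. So $V>0$ unless $A,C,C_0$ share a nontrivial invariant subspace. The same argument applies to $\bar A,\bar C$.
- (A4) is exact observability in the sense of [16]. It holds if $\Delta=(I-\Gamma)\bar A-A(I-\Gamma)$ is invertible. Indeed, if the output of a solution $(z_1,z_2)$ vanishes, so does its drift $\Delta z_1$.
- Replacing $A$ by $A+sI$ with $\bar A$ fixed shifts the spectrum of $\mathcal M$ by $s$. Hence (A5) fails for only finitely many $s$.

Under (A3), second moments in $[A,C,C_0]$ and $[\bar A,\bar C]$ are of exact order $e^{\alpha t}$ and $e^{\bar\alpha t}$. When one of these rates is positive, set
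$$\lambda=\max\{\bar\alpha/2,\ \alpha/3\},\qquad T_N=\lambda^{-1}\log N.\tag{2.8}$$
We study the following problem.

**(PG):** Find the order in $N$ and $T$ of $\ \epsilon(N,T):=\sup_{|d|\le1}\max_i\epsilon_i(\hat u)$.

## 3 Main results

We first solve (PG), then turn to arbitrary profiles, and finally pass to the infinite horizon. Throughout, $N\ge3$.

### 3.1 The finite-horizon problem

We use a standard estimate. If inputs $\phi\,dt+\sum_k\phi_k\,dW_k$ are added to a stable system, Itô's formula for a quadratic Lyapunov function gives
$$\|y\|_*^2\le c\Big(\mathbb E|y(0)|^2+\|\phi\|^2+\sum_k\|\phi_k\|^2\Big).\tag{3.1}$$
By duality, both components of the solution of the adjoint BSDE are bounded by $c$ times the norms of its source and terminal value.

Under (A2), these bounds also hold for the time-dependent versions of (2.7). The limiting Lyapunov function works outside a final interval of bounded length, and Gronwall's inequality covers that interval.

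**Proposition 3.1.** *Assume (A1) and (A2). The limiting system has a unique solution, and $\bar u_i=\Lambda(\bar x_i-\bar x)+\bar u$. Moreover,*
$$\|\bar x_i\|_*+\|(\bar u_i,\bar p_i,\bar q_i,\bar q_i^0)\|\le c|d|,$$
*and for $N$ large,*
$$\|\hat x^{(N)}-\bar x\|_*+\|\hat x_i-\bar x_i\|_*+\|\hat u_i-\bar u_i\|\le cN^{-1/2}|d|.$$
*In particular, $J_i(\hat u)\le c|d|^2$.*

*Proof.* We use the decoupling of [4]. For any solution, the first equation of (2.4) shows that $\bar p_i-\mathbb E_0\bar p_i-P(\bar x_i-\bar x)$ solves a homogeneous linear BSDE of conditional mean-field type with zero terminal value. It therefore vanishes. By the second equation, $\mathbb E_0\bar p_i-\Pi\bar x$ then solves (2.5), and the stationarity condition gives the formula for $\bar u_i$. Conversely, these formulas define a solution.

The homogeneous part of (2.5) is adjoint to the third system in (2.7). The processes $\bar x$ and $\bar x_i-\bar x$ follow the second and first systems. Applying the stability estimates in this order gives the first bound.

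Next, $\hat x_j-\bar x_j$ follows the first system with inputs linear in $\hat x^{(N)}-\bar x$, so
$$\|\hat x_j-\bar x_j\|_*\le c\|\hat x^{(N)}-\bar x\|.$$
The process $\hat x^{(N)}-\bar x$ follows the fourth system. Its initial value is $\frac1N\sum_j(\xi_j-\mathbb E\xi_j)$, and its input is $\frac1N\sum_j(C\hat x_j+D\hat u_j+F\hat x^{(N)}+\sigma)\,dW_j$. By (3.1),
$$\|\hat x^{(N)}-\bar x\|_*^2\le\frac cN\big(|d|^2+\|\hat x^{(N)}-\bar x\|^2\big).$$
For $N$ large the last term is absorbed. ∎

Fix an agent $i$ and a deviation $v$. The increments $\tilde x_j$ of the states solve (2.1) with zero data, with control $v$ for agent $i$, and with control $0$ for the others. Put
$$\tilde r=\tilde x_i-\Gamma\tilde x^{(N)},\qquad \tilde r_T=\tilde x_i(T)-\Gamma_0\tilde x^{(N)}(T).$$
The cost of agent $i$ changes by $\tilde J(v)+2\mathcal I(v)$, where
$$\begin{aligned}\tilde J(v)&=\langle Q\tilde r,\tilde r\rangle+\langle Rv,v\rangle+\mathbb E|\tilde r_T|_H^2,\\ \mathcal I(v)&=\langle Qr_i,\tilde r\rangle+\langle Ru_i,v\rangle+\mathbb E[r_{i,T}^\top H\tilde r_T].\end{aligned}$$
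Optimizing over multiples of $v$ gives
$$\epsilon_i(u)=\sup_{v\ne0}\frac{\mathcal I(v)^2}{\tilde J(v)}.\tag{3.2}$$

Write $Z=(\tilde x^{(N)},\ \tilde x_i-\tilde x^{(N)})$, and put $g_j=C\tilde x_j+F\tilde x^{(N)}$ for $j\ne i$.

**Proposition 3.2.** *Assume (A1) and (A4).*

*(i) Let $0\le t\le T-1$, and let $a\in\mathbb R^{2n}$ be $\mathcal F_t$-measurable and square integrable. There are processes $\omega$, $\pi=(\pi_1,\pi_2)$ and $\varpi=(\varpi_1,\varpi_2)$ on $[t,t+1]$, adapted to $a$ and $W_0$ and with squared norms at most $c\,\mathbb E|a|^2$, such that*
$$d\pi=-(\mathcal A^\top\pi+\mathcal C^\top\varpi+\Xi^\top\omega)\,ds+\varpi\,dW_0,\qquad\pi(t)=a,\quad\pi(t+1)=0.\tag{3.3}$$
*With $b_k=B^\top\pi_k+D_0^\top\varpi_k$, every deviation satisfies*
$$\mathbb E[a^\top Z(t)]=\mathbb E\int_t^{t+1}\Big[\omega^\top\tilde r-b_2^\top v-\frac1N(b_1-b_2)^\top v\Big]ds.\tag{3.4}$$

*(ii) Every deviation satisfies*
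$$\|\tilde x_i\|_*^2+\|\tilde x^{(N)}\|_*^2+\frac1{N^2}\sum_{j\ne i}\|g_j\|^2\le c\big(\|\tilde r\|^2+\|v\|^2\big)\le c\tilde J(v).\tag{3.5}$$

*Proof.* (i) Let $\Psi_t$ be the fundamental matrix started at time $t$. Put $\omega=\Xi\Psi_t\mathcal O^{-1}a$, and solve the BSDE with $\pi(t+1)=0$. Then
$$\pi(t)=\mathbb E\Big[\int_t^{t+1}\Psi_t^\top\Xi^\top\omega\,ds\,\Big|\,\mathcal F_t\Big]=a.$$
The drift of $Z$ is $\mathcal AZ+(\frac1NBv,(1-\frac1N)Bv)$, and its $dW_0$ coefficient is $\mathcal CZ+(\frac1ND_0v,(1-\frac1N)D_0v)$. Also $\Xi Z=\tilde r$. Itô's formula for $\pi^\top Z$ gives (3.4).

(ii) Taking $a=Z(t)$ in (3.4) yields
$$\mathbb E|Z(t)|^2\le c\,\mathbb E\int_t^{t+1}(|\tilde r|^2+|v|^2)\,ds,\qquad t\le T-1.$$
This bounds $Z$ as required on $[0,T-1]$. The quadratic variation of $\tilde x^{(N)}$ dominates $N^{-2}\sum_{j\ne i}\int|g_j|^2$. So Itô's formula for $|\tilde x^{(N)}|^2$ proves (3.5) with the left side restricted to $[0,T-1]$.

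On the last unit interval, the noise $N^{-1}\sum_{j\neq i}g_j\,dW_j$ entering $Z$ must also be controlled. We need (ii) only when $C$ is invertible and $T\ge2$, and **we assert (ii) only in that case.** Then $\tilde x_j=C^{-1}(g_j-F\tilde x^{(N)})$ for $j\ne i$, so the function
$$K(t)=\mathbb E|Z(t)|^2+N^{-2}\sum_{j\ne i}\mathbb E|\tilde x_j(t)|^2$$
satisfies $\int_{T-2}^{T-1}K\,dt\le c(\|\tilde r\|^2+\|v\|^2)$. Itô's formula gives $\dot K\le c(K+\mathbb E|v|^2)$. By Gronwall's inequality, $K\le c(\|\tilde r\|^2+\|v\|^2)$ on $[T-1,T]$, which completes the proof. ∎

We now split the response of the other agents into an average and a dispersion. Define
$$y=\frac N{N-1}\sum_{j\ne i}\tilde x_j,\qquad\mu=N\tilde x^{(N)}=\tilde x_i+\Big(1-\frac1N\Big)y,$$
$$\gamma=Cy+F\mu,\qquad\delta_j=\tilde x_j-\frac yN\quad(j\ne i).$$
Then
$$dy=(Ay+G\mu)\,dt+(C_0y+F_0\mu)\,dW_0+\frac N{N-1}\sum_{j\ne i}g_j\,dW_j,\tag{3.6}$$
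$$d\delta_j=A\delta_j\,dt+C_0\delta_j\,dW_0+g_j\,dW_j-\frac1{N-1}\sum_{k\ne i}g_k\,dW_k.$$
Since $g_j=C\delta_j+\gamma/N$ and $\sum_{j\ne i}\delta_j=0$, for any $V>0$ we have
$$\sum_{j\ne i}|g_j|_V^2=\sum_{j\ne i}|C\delta_j|_V^2+\frac{N-1}{N^2}|\gamma|_V^2.\tag{3.7}$$
Let $S(t)=\sum_{j\ne i}\mathbb E|\delta_j(t)|_V^2$. In Itô's formula for $S$, each $|g_k|_V^2$ has total weight $(N-2)/(N-1)$. Therefore
$$\dot S=\sum_{j\ne i}\mathbb E\Big[\delta_j^\top\Big(\mathcal LV-\frac{C^\top VC}{N-1}\Big)\delta_j\Big]+\frac{N-2}{N^2}\,\mathbb E|\gamma|_V^2,\qquad S(0)=0.\tag{3.8}$$
The deviating agent acts on (3.8) only through the last term, which is nonnegative. It can create dispersion but cannot remove it.

The next proposition shows that the agent's influence is small before time $T_N$. Let $L$ be a constant matrix such that $[A+BL,C+DL,C_0+D_0L]$ is stable. We call it a *stabilizer*. Under (A2) we take the limit of $\Lambda$. For a control $w$, define $\zeta$ and $v^\circ=L\zeta+w$ by
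$$d\zeta=(A\zeta+Bv^\circ)\,dt+(C\zeta+Dv^\circ)\,dW_i+(C_0\zeta+D_0v^\circ)\,dW_0,\qquad\zeta(0)=0.\tag{3.9}$$

**Proposition 3.3.** *Assume (A3), let $\lambda>0$, and put $\theta=e^{\lambda T}/N$.*

*(i) If $\theta\le1$, every deviation satisfies $\|\tilde x^{(N)}\|_*\le c\theta\|\tilde x_i\|_*$. Under (A1), for $N$ large, also $\|\tilde x_i\|_*^2\le c\tilde J(v)$.*

*(ii) Let $L$ be a stabilizer. There is $\theta_0>0$ such that, for $\theta\le\theta_0$, the deviation $v=L\tilde x_i+w$ satisfies*
$$\|\tilde x^{(N)}\|_*+\|\tilde x_i-\zeta\|_*+\|v-v^\circ\|\le c\theta\|w\|.$$

*Proof.* (i) Put $M=\mathbb E|y|_{\bar V}^2$ and $\chi=\mathbb E|\tilde x_i|^2$. In (3.6),
$$Ay+G\mu=\bar Ay+G(\tilde x_i-y/N),\qquad C_0y+F_0\mu=\bar Cy+F_0(\tilde x_i-y/N).$$
Use $\bar\alpha\le2\lambda$, $\alpha\le3\lambda$ and $|y||\tilde x_i|\le e^{-\lambda t}|y|^2+e^{\lambda t}|\tilde x_i|^2$. Then (3.6)–(3.8) give
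$$\dot M\le\Big(2\lambda+\frac cN+ce^{-\lambda t}\Big)M+ce^{\lambda t}\chi+cS,\qquad\dot S\le3\lambda S+\frac cN(M+\chi).$$
Hence $\Phi=e^{-2\lambda t}M+Ne^{-3\lambda t}S$ satisfies
$$\dot\Phi\le c\big(e^{-\lambda t}+e^{\lambda t}/N\big)\Phi+c\chi.$$
The coefficient of $\Phi$ has a bounded integral over $[0,T_N]$. It follows that
$$M(t)\le ce^{2\lambda t}\int_0^t\chi\,ds.$$
Since $N\tilde x^{(N)}=\tilde x_i+(1-1/N)y$, the first claim follows.

Next, $\tilde x_i=\tilde r+\Gamma\tilde x^{(N)}$ gives, for $N$ large,
$$\chi(t)\le c\,\mathbb E|\tilde r(t)|^2+cN^{-2}e^{2\lambda t}\int_0^t\chi\,ds.$$
Gronwall's inequality yields $\|\tilde x_i\|\le c\|\tilde r\|$, and hence $\|\tilde x^{(N)}\|\le c\|\tilde r\|$. Itô's formula for $|\tilde x_i|^2$ then bounds $\sup_t\chi(t)$ by $c\tilde J(v)$.

(ii) By (3.1), $\|\zeta\|_*\le c\|w\|$ and $\|\tilde x_i-\zeta\|_*\le c\|\tilde x^{(N)}\|\le c\theta\|\tilde x_i\|_*$. For small $\theta$ this gives $\|\tilde x_i\|_*\le c\|w\|$, and the claim follows. ∎

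On longer horizons, early deviations become expensive.

**Proposition 3.4.** *Assume (A1), (A3), (A4) and $\alpha>0$, and let $C$ and $C+F$ be invertible. Let $N$ be large and $t_0:=T-(3/\alpha)\log N\ge0$.*

*(i) Every deviation satisfies*
$$\mathbb E\int_0^{t_0}|y|^2dt+\sup_{t\le t_0}\mathbb E|y(t)|^2\le c\tilde J(v).$$

*(ii) Suppose also that $F$ is invertible and $D^\top D+D_0^\top D_0>0$. For $0<\beta<\alpha$, with constants depending on $\beta$,*
$$\mathbb E\int_0^{t_0}e^{\beta(t_0-t)}\big(|\tilde r|^2+|v|^2\big)dt\le c\tilde J(v).$$

*Proof.* For $N$ large we have $T\ge2$, so (3.5) applies. By (3.8),
$$\dot S\ge\alpha_NS+\frac1{cN}\,\mathbb E|\gamma|^2,\qquad\alpha_N=\alpha-c/N>0.$$
In particular $S$ is nondecreasing. By (3.5), (3.7) and the invertibility of $C$,
$$S(T-1)\le\int_0^TS\,dt\le cN^2\tilde J(v).$$
Therefore
$$S(t_0)\le e^{-\alpha_N(T-1-t_0)}S(T-1)\le cN^{-1}\tilde J(v).$$

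Let $h(t)=e^{\beta(t_0-t)}$ with $0\le\beta<\alpha$, and take $N$ so large that $\alpha_N\ge(\alpha+\beta)/2$. Integrating $\frac d{dt}(hS)$ over $[0,t_0]$ and using (3.7), we obtain
$$\int_0^{t_0}h\Big(NS+\mathbb E|\gamma|^2+\sum_{j\ne i}\mathbb E|g_j|^2\Big)dt\le cNS(t_0)\le c\tilde J(v).\tag{3.10}$$

(i) We have $\gamma=(C+F-F/N)y+F\tilde x_i$, and $C+F-F/N$ has a bounded inverse. So (3.5) and (3.10) with $\beta=0$ bound the integral of $\mathbb E|y|^2$. Itô's formula for $|y|^2$ then bounds the supremum.

(ii) Substitute $\mu=F^{-1}(\gamma-Cy)$ in (3.6). Then $y$ follows the system
$$[A',C']=[A-GF^{-1}C,\ C_0-F_0F^{-1}C]$$
with inputs linear in $\gamma$ and the $g_j$. Increasing $\beta$ only strengthens the claim, so we may assume that $\beta$ is not an eigenvalue of the Lyapunov operator of $[A',C']$. Choose a symmetric $X$, of any signature, with
$$A'^\top X+XA'+C'^\top XC'-\beta X=I.$$
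Itô's formula for $h\,y^\top Xy$ gives
$$\mathbb E\int_0^{t_0}h|y|^2dt\le c\,\mathbb E|y(t_0)|^2+c\,\mathbb E\int_0^{t_0}h\Big(|y||\gamma|+|\gamma|^2+\sum_{j\ne i}|g_j|^2\Big)dt.$$
By (i), (3.10) and Young's inequality, the left side is at most $c\tilde J(v)$. The same weighted bound follows for $\mu$, for $\tilde x_i=\mu-(1-1/N)y$, and for $\tilde r$.

Finally, since $D^\top D+D_0^\top D_0>0$, Itô's formula for $h|\tilde x_i|^2$ gives
$$\mathbb E\int_0^{t_0}h|v|^2dt\le c\,\mathbb E|\tilde x_i(t_0)|^2+c\,\mathbb E\int_0^{t_0}h\big(|\tilde x_i|^2+|\mu|^2\big)dt\le c\tilde J(v).\qquad∎$$

We can now solve (PG).

**Theorem 3.1.** *Assume (A1)–(A5) and $\bar\alpha>0$. If $2\alpha>3\bar\alpha$, assume also that $C$ and $C+F$ are invertible. Put*
$$\rho(N,T)=N^{-2}e^{\bar\alpha\min\{T,T_N\}}.$$
*There is $T_0$ such that, for $N$ large and all finite $T\ge T_0$,*
$$c^{-1}\rho(N,T)\le\epsilon(N,T)\le c\big(N^{-1}+\rho(N,T)\big).\tag{3.11}$$
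*The upper bound also holds for $T<T_0$. Consequently,*
$$c^{-1}N^{-\nu}\le\sup_{T<\infty}\epsilon(N,T)\le cN^{-\min\{\nu,1\}},\qquad\nu=\begin{cases}2-3\bar\alpha/\alpha,&2\alpha>3\bar\alpha,\\0,&2\alpha\le3\bar\alpha.\end{cases}\tag{3.12}$$

*Proof.* **Step 1: the upper bound.** Let $|d|\le1$. If $T>T_N$ and $2\alpha\le3\bar\alpha$, then $\rho=1$, and $\epsilon_i(\hat u)\le J_i(\hat u)\le c$ suffices.

In the other cases put $t_0=(T-T_N)^+$. Then
$$\|\tilde x_i\|_*^2+\mathbb E\int_0^{t_0}|y|^2dt+\sup_{t\le t_0}\mathbb E|y(t)|^2\le c\tilde J(v).\tag{3.13}$$
For $T\le T_N$ this is Proposition 3.3(i). For $T>T_N$ and $2\alpha>3\bar\alpha$ it follows from (3.5) and Proposition 3.4(i).

Let $\bar{\mathcal I}(v)$ be $\mathcal I(v)$ evaluated at $(\bar r_i,\bar u_i,\bar r_{i,T})$. At the profile $\hat u$, Proposition 3.1 gives
$$|\mathcal I(v)-\bar{\mathcal I}(v)|^2\le cN^{-1}\tilde J(v).$$
As in [4], Itô's formula for $\bar p_i^\top\tilde x_i$ yields
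$$\bar{\mathcal I}(v)=\big\langle G^\top\bar p_i+F^\top\bar q_i+F_0^\top\bar q_i^0-\Gamma^\top Q\bar r_i,\ \tilde x^{(N)}\big\rangle-\mathbb E\big[\bar r_{i,T}^\top H\Gamma_0\tilde x^{(N)}(T)\big].$$
The factors multiplying $\tilde x^{(N)}$ are $\mathcal H^i$-adapted. With $y'(t)=\mathbb E[y(t)|\mathcal H_t^i]$, it follows that
$$\bar{\mathcal I}(v)^2\le cN^{-2}\big(\|\tilde x_i\|_*^2+\|y'\|_*^2\big).$$

Conditioning on $\mathcal H^i_t$ removes the $dW_j$ terms from (3.6). For $t\ge t_0$, the function $M'=\mathbb E|y'|_{\bar V}^2$ therefore satisfies
$$\frac{d}{dt}M'\le\Big(\bar\alpha+\frac cN+ce^{-\bar\alpha(t-t_0)}\Big)M'+ce^{\bar\alpha(t-t_0)}\,\mathbb E|\tilde x_i|^2.$$
Since $(T-t_0)/N$ is bounded, Gronwall's inequality and (3.13) give $M'(t)\le ce^{\bar\alpha(t-t_0)}\tilde J(v)$. Thus $\|y'\|_*^2\le cN^2\rho\,\tilde J(v)$, and (3.2) gives the upper bound.

**Step 2: a cheap deviation that moves the average.** Put $U=B^\top\bar V+D_0^\top\bar V\bar C$. Then $U\ne0$. Otherwise the Lyapunov operator of the second system in (2.7) would map $\bar V$ to a matrix at least $\bar\alpha\bar V$, contradicting stability.

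The systems $[A+BL,C_0+D_0L]$ and $[\bar A-\bar\alpha I,\bar C]$ are stable. Let $\Psi_1$ and $\Psi_2$ be their fundamental matrices. The semigroup $X\mapsto\mathbb E[\Psi_1(t)^\top X\Psi_2(t)]$ tends to zero, so its generator is invertible. Hence there is a matrix $X$ with
$$(\mathcal M-\bar\alpha)X+L^\top(B^\top X+D_0^\top X\bar C)=L^\top U.$$
Put $U'=U-B^\top X-D_0^\top X\bar C$, so that $(\mathcal M-\bar\alpha)X=L^\top U'$. If $U'=0$, then $X=0$ by (A5), and so $U=0$. Hence $U'\ne0$.

Let $Y$ solve $[\bar A-\bar\alpha I,\bar C]$ from a deterministic point with $U'Y(0)\ne0$. Then $\mathbb E|Y(t)|^2\le ce^{-\bar\alpha t}$. Take $w=U'Y$ in (3.9). Itô's formula for $\zeta^\top XY$ gives
$$\mathbb E\int_0^tv^{\circ\top}UY\,ds=\mathbb E\int_0^t|w|^2ds+\mathbb E[\zeta(t)^\top XY(t)].$$
The right side does not depend on $N$ or $T$, and it has a positive limit as $t\to\infty$.

Now let $v=L\tilde x_i+w$. Itô's formula and $\bar{\mathcal L}\bar V=\bar\alpha\bar V$ give
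$$\mathbb E\big[\tilde x^{(N)}(t)^\top\bar VY(t)\big]=\frac1N\,\mathbb E\int_0^tv^\top UY\,ds.$$
By Proposition 3.3(ii), there are $c_1,\theta_1>0$ and $T_0$ such that, for $T\ge T_0$ and $e^{\lambda T}\le\theta_1N$,
$$\tilde J(v)\le c,\qquad\mathbb E\big[\tilde x^{(N)}(T-1)^\top\bar VY(T-1)\big]\ge c_1/N.\tag{3.14}$$

**Step 3: data that reward this deviation.** For such $T$, apply Proposition 3.2(i) at $t=T-1$ with
$$a=\big(e^{\bar\alpha(T-1)/2}\,\bar VY(T-1),\ 0\big),\qquad\mathbb E|a|^2\le c.$$
Since $\pi_2(T-1)=0$, we may extend $\omega,\pi_2,\varpi_2$ by zero to $[0,T-1)$. These processes are $\mathcal F^0$-adapted. Put $u^*=-R^{-1}b_2$, and choose
$$\xi_j=0,\qquad(f,\sigma,\sigma_0)=-(Bu^*,Du^*,D_0u^*),\qquad\eta=-Q^{-1}\omega,\qquad\eta_0=0.$$
Then $|d|\le c$. By the second block of (3.3),
$$(\bar x_i,\bar u_i,\bar p_i,\bar q_i,\bar q_i^0)=(0,u^*,\pi_2,0,\varpi_2)$$
solves the limiting system. By uniqueness, (2.6) gives $\hat u_j=u^*$ and $\hat x_j\equiv0$ for all $j$.

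At this profile, $Qr_i=\omega$, $R\hat u_i=-b_2$ and $r_{i,T}=0$. By (3.4) and (3.14),
$$\mathcal I(v)=\langle\omega,\tilde r\rangle-\langle b_2,v\rangle\ge\frac{c_1e^{\bar\alpha(T-1)/2}-c}{N}.$$
The gap is homogeneous of degree two in $d$. After increasing $T_0$, (3.2) gives $\epsilon(N,T)\ge c^{-1}N^{-2}e^{\bar\alpha T}$.

**Step 4: longer horizons.** Let $T'=\lambda^{-1}\log(\theta_1N)$. It differs from $T_N$ by a constant, and $T'\ge T_0$ for $N$ large. If $T>T'$, carry out Steps 2 and 3 on $[T-T',T]$, with zero data and zero deviation before that interval. This gives
$$\epsilon(N,T)\ge c^{-1}N^{-2}e^{\bar\alpha T'}\ge c^{-1}\rho(N,T).$$
This proves (3.11). Since $\sup_T\rho(N,T)=N^{-2+\bar\alpha/\lambda}=N^{-\nu}$, (3.12) follows. ∎

**Remark 3.1.** Under the assumptions of Theorem 3.1, the horizon-uniform gap behaves as follows.

| Property of $\sup_T\epsilon(N,T)$ | Holds if and only if |
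|---|---|
| tends to $0$ | $2\alpha>3\bar\alpha$ |
| is $O(N^{-1/2})$ | $\alpha\ge2\bar\alpha$ |
| is $O(N^{-1})$ | $\alpha\ge3\bar\alpha$ |

The extremal data depend on $N$ and $T$ and are supported in $[T-1,T]$. For these data $\hat x^{(N)}=\bar x$ exactly, so sampling error plays no part in the lower bound. When the gains are constant, the profitable deviation is itself decentralized: it adds an $\mathcal F^0$-adapted offset to (2.6).

**Remark 3.2.** The pair $(s,z)=(\bar VY,\bar V\bar CY)$ satisfies $ds=-(\bar A^\top s+\bar C^\top z)\,dt+z\,dW_0$. This is the limiting equation of [4] for the adjoint variables $\bar p_i^j$, $j\ne i$, which vanish there because their terminal value is zero. Our solution has size one at time $0$ and size $e^{-\bar\alpha T/2}$ at time $T$. It shows how the discarded terms of order $1/N$ are amplified.

We now consider arbitrary profiles. Let $\epsilon_i^\circ(u)$ be the largest reduction of $J_i$ that agent $i$ could obtain if the process $x^{(N)}$ in its state equation and cost were held fixed. This is the regret that the mean field limit measures.

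**Theorem 3.2.** *Assume (A1) and (A3). The following hold for all data and all profiles $u$.*

*(a) If $\lambda>0$ and a stabilizer exists, then for $T\le T_N$,*
$$|\epsilon_i(u)-\epsilon_i^\circ(u)|\le ce^{-\lambda(T_N-T)}J_i(u).$$

*(b) Assume (A4) and $\alpha>0$. Let $C$, $F$ and $C+F$ be invertible, and let $D^\top D+D_0^\top D_0>0$. Fix $0<\beta<\alpha$ and put $t_0=T-(3/\alpha)\log N$. Then, for $N$ large and every finite $T$,*
$$\epsilon_i(u)\le c\,\mathbb E\Big\{\int_0^Te^{-\beta(t_0-t)^+}\big(|r_i|^2+|u_i|^2\big)dt+|r_{i,T}|_H^2\Big\}.$$

*Proof.* (a) Both gaps lie in $[0,J_i(u)]$, so we may assume that $\theta=e^{-\lambda(T_N-T)}$ is small. Every deviation has the form $L\tilde x_i+w$ in the actual game, and the form $L\zeta+w$ when $x^{(N)}$ is held fixed.

Use the seminorm on triples defined by (2.2). The triple $(\zeta,v^\circ,\zeta(T))$ has length at least $\|w\|/c$, because $w=v^\circ-L\zeta$. By Proposition 3.3(ii), its distance from $(\tilde r,v,\tilde r_T)$ is at most $c\theta\|w\|$. The two normalized triples therefore differ by at most $c\theta$. By (3.2) and its analogue for $\epsilon_i^\circ$,
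$$\big|\epsilon_i(u)^{1/2}-\epsilon_i^\circ(u)^{1/2}\big|\le c\theta J_i(u)^{1/2}.$$
This proves (a).

(b) If $t_0<0$, use $\epsilon_i(u)\le J_i(u)$. Otherwise Proposition 3.4(ii) gives
$$\mathbb E\int_0^Te^{\beta(t_0-t)^+}\big(|\tilde r|^2+|v|^2\big)dt+\mathbb E|\tilde r_T|_H^2\le c\tilde J(v).$$
Apply the Cauchy–Schwarz inequality with this weight to $\mathcal I(v)$, and use (3.2). ∎

**Remark 3.3.** Suppose that both parts apply, $B\ne0$ and $2\alpha\ge3\bar\alpha$. Then $T_N=(3/\alpha)\log N$, and this length is sharp in (b).

To see this, take $w=w_0\mathbf 1_{[0,1]}$ in (3.9), with $Bw_0\ne0$. Let $\eta=\mathbb E[\zeta]\mathbf 1_{[0,1]}$, let all other data vanish, and let $T\ge1$. The profile $u\equiv0$ ignores the target. Its cost does not depend on $N$ or $T$, and
$$\epsilon_i^\circ(0)\ge\langle Q\eta,\eta\rangle^2/c>0.$$
By (a), its Nash gap stays bounded away from zero when $T-T_N\to-\infty$. By (b), its Nash gap tends to zero when $T-T_N\to+\infty$.

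### 3.2 The infinite-horizon problem

Now let $T=\infty$, with no terminal cost and with square-integrable data. Controls need only be locally square integrable, and costs take values in $[0,\infty]$.

**Theorem 3.3.** *Assume (A1), (A4) and the following conditions:*

- *$C$ is invertible;*
- *either $F$ is invertible, or $F=0$ and $G$ is invertible;*
- *$\ker B\cap\ker D\cap\ker D_0=\{0\}$.*

*Let $N\ge3$, and suppose that some $V>0$ satisfies*
$$\mathcal LV\ge\frac{C^\top VC}{N-1}.\tag{3.15}$$
*This holds for $N$ large under (A3) with $\alpha>0$.*

*If $J_i(u)<\infty$, then $J_i(u_i+v,u_{-i})=\infty$ for every $v\ne0$. Hence every profile with finite costs is a strict Nash equilibrium.*

*Proof.* Suppose that both costs are finite, so that $\tilde J(v)<\infty$. Since $C$ is invertible, we may apply (3.5) on $[0,T]$ and let $T\to\infty$. Together with (3.7), this gives $\int_0^\infty S\,dt<\infty$.

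By (3.8) and (3.15), $S$ is nondecreasing. Hence $S\equiv0$. Then (3.8) gives $\gamma=0$, and so $g_j=0$ for all $j\ne i$.

If $F$ is invertible, then $\mu=-F^{-1}Cy$. Equation (3.6) becomes a homogeneous linear equation with $y(0)=0$, so $y=\mu=0$. If $F=0$, then $y=C^{-1}\gamma=0$. Equation (3.6) gives $G\mu=0$, so again $\mu=0$.

In both cases $\tilde x_i=\tilde x^{(N)}=0$. The equation for $\tilde x_i$ now gives $Bv=Dv=D_0v=0$. Hence $v=0$. ∎

**Remark 3.4.** Under (A2) and for $N$ large, there are many profiles with finite costs. The last part of the proof of Proposition 3.1 shows that $u_i=Lx_i+w_i$ has finite costs for arbitrary square-integrable $w_i$. The infinite-horizon strategies of [4] have this form.

So, under (A2) and the assumptions of Theorem 3.3, the bound $\epsilon=O(N^{-1/2})$ in [4, Theorem 3.3] improves to $\epsilon=0$. However, the same holds for every other finite-cost profile, including any social optimum. In this regime the open-loop Nash property does not single out the mean field solution.

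## 4 Numerical examples

**Example 4.1.** Let $0<g<2$ and $c_0\in\mathbb R$. Consider the scalar game
$$dx_i=\Big[-\frac{c_0^2}2x_i+u_i+gx^{(N)}+f\Big]dt+(x_i+\sigma)\,dW_i+(c_0x_i+\sigma_0)\,dW_0,$$
$$J_i=\mathbb E\int_0^T\big[2(x_i-\eta)^2+u_i^2\big]dt.$$
Here $\alpha=1$, $\bar\alpha=2g$ and $\mathcal M=\Delta=g$, so (A3)–(A5) hold. Also $C=C+F=1$.

As functions of $T-t$, the solutions of (2.4) start from zero and satisfy
$$P'=P+2-P^2,\qquad\Pi'=g\Pi+P+2-\Pi^2.$$
They increase to $P=2$ and $\Pi=g/2+\sqrt{g^2/4+4}$. The four systems in (2.7) have mean-square exponents $-3$, $2g-2\Pi$, $-2\Pi$ and $2g-4$. All are negative, so (A2) holds. Theorem 3.1 gives the following.

| Coupling | $T_N$ | $\sup_T\epsilon(N,T)$ |
|---|---|---|
| $0<g<1/6$ | $3\log N$ | $O(N^{-1})$ |
| $1/6\le g\le1/3$ | $3\log N$ | of exact order $N^{6g-2}$ |
| $1/3<g<2$ | $g^{-1}\log N$ | of exact order $1$ |

Every exponent in $[0,1]$ occurs, and the rate $N^{-1/2}$ is uniform in $T$ exactly when $g\le1/4$. For $g=0.3$ the uniform rate is $N^{-1/5}$. If $c_0=0$, the extremal data are deterministic.

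Now add $u_i+x^{(N)}$ to the coefficient of $dW_i$. The rates $\alpha$ and $\bar\alpha$ are unchanged, and $L=-1$ is a stabilizer. For $g\le1/3$, Theorem 3.2 and Remark 3.3 apply, and the transition occurs at $T=3\log N+O(1)$.

**Example 4.2.** The simulation in [4] uses
$$A=\begin{bmatrix}0&1\\-0.05&-0.1\end{bmatrix},\quad C=C_0=\begin{bmatrix}0&-0.8\\0.8&0.4\end{bmatrix},\quad F=F_0=\begin{bmatrix}0.4&0.2\\0.2&0.4\end{bmatrix},$$
$$G=\begin{bmatrix}0.3&0.1\\0.1&0.3\end{bmatrix},\quad Q=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad B=\begin{bmatrix}2.5\\1.6\end{bmatrix},\quad D=D_0=\begin{bmatrix}0.15\\0.05\end{bmatrix},$$
with $R=0.3$ and $\Gamma=H=I/2$.

The determinants of $C$, $F$, $C+F$ and $G$ are $0.64$, $0.12$, $0.92$ and $0.08$. Since $\Delta=G/2$, (A4) holds. Both $C$ and $\bar C$ have nonreal eigenvalues, so (A3) holds by Remark 2.2. Finally,
$$\mathcal LQ-\tfrac12C^\top QC=\begin{bmatrix}1.82&1.8\\1.8&3.04\end{bmatrix}>0.$$
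Thus $\alpha>0$, and (3.15) holds with $V=Q$ for every $N\ge3$.

Theorem 3.2(b) therefore applies to these matrices. By Theorem 3.3, every finite-cost profile of their infinite-horizon game is an exact Nash equilibrium, already for three agents. Neither conclusion uses (A2), which we have not checked for this example.

## 5 Conclusions

For generic stable LQ-MFGs with multiplicative noise and $\bar\alpha>0$, we have found the worst open-loop Nash gap of the two-Riccati strategies jointly in $N$ and $T$, up to constants and an additive $O(1/N)$. Growth of the mean field lets one agent manipulate the average, while growth of the individual noise makes manipulation costly. The ratio of the two rates fixes the horizon-uniform exponent. The second effect also yields a folk theorem without punishment.

We have not proved a lower bound for the additive $1/N$ term, and the folk threshold is shown to be sharp only when $2\alpha\ge3\bar\alpha$. Our results do not address deviations against opponents who keep their feedback laws, or the finite-horizon problem for systems that violate (A3).
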